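# One-Step Gradients Learn Equilibrium Models from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium model maps an input to the fixed point of a parameterized map. Implicit neural networks, convex programs and monotone games are all of this form. We show that stable equilibrium models can be learned in polynomial time from noisy observations of their equilibria, under every input distribution. The algorithm is the one-step, or Jacobian-free, gradient of a matching loss, and the analysis rests on an exact formula for the progress of each update. When the labels lie in the range of the model, the squared error after $T$ examples scales as $\widetilde O(H/T)$. The effective horizon $H$ equals $1/(1-\gamma^2)$ for a $\gamma$-contraction and is at most the condition number for a convex program. No polynomial-time algorithm can improve the exponent of $H$ unless DNF formulas are efficiently learnable, although an exponential-time algorithm depends on $H$ only logarithmically.

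## 1 Introduction

Many predictors are defined as solutions of equations. A deep equilibrium network outputs the fixed point of a recurrent layer (Bai et al., 2019; Winston and Kolter, 2020; El Ghaoui et al., 2021). Inverse optimization explains decisions as minimizers of an unknown cost (Keshavarz et al., 2011), and inverse game theory explains them as equilibria of an unknown game (Bertsimas et al., 2015; Ling et al., 2018; Bemporad and Tatarenko, 2026). The basic example is the network $z=\sigma(Wz+Ux)$, where $W$ and $U$ are unknown and we observe $x$ together with a noisy version of $z$.

The difficulty comes from the combination of feedback and noise. Without feedback, the model is a generalized linear model and can be learned through a convex loss (Auer et al., 1995; Kakade et al., 2011; Blondel et al., 2020). Without noise, the observed state can be substituted into the right-hand side, which again gives a convex problem. Aswani et al. (2018) showed that estimators based on such substitution are inconsistent under noise, and that fitting the solution map directly is NP-hard in the worst case. Their consistent methods either enumerate the parameter space or first denoise by nonparametric regression. In general, these cost time or samples exponential in the dimension. To our knowledge, it has remained open whether a well-specified model can be learned in polynomial time, even for contractive networks.

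A separate literature studies the training of implicit networks. Global convergence is known for linear equilibrium layers (Kawaguchi, 2021) and for heavily overparameterized networks (Gao et al., 2022), and Borisevich (2026) gives polynomial training guarantees under conditioning assumptions. In practice it is common to differentiate only the last iteration of the solver. Fung et al. (2022) and Geng et al. (2021) show that such approximations are descent directions when a parameter Jacobian is well conditioned, and Bolte et al. (2023) bound their error in terms of the contraction factor. These analyses compare the update with the true gradient. They weaken as the contraction factor approaches one, and they do not address the nonconvexity of the loss.

In this paper, we show that the one-step gradient solves the learning problem. We compare the update with the direction to the true parameter and compute the inner product exactly. The resulting guarantees hold for every input distribution and every initialization, without overparameterization. They continue to hold if each example reveals one noisy bit from one random neuron. Only the true model needs to be stable: the models visited during training may have many fixed points, and their iterations need not converge.

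We also determine the cost of slow contraction. Our sample complexity is nearly linear in $H$, and we prove that this exponent is optimal among polynomial-time algorithms, assuming that DNF formulas are hard to learn.

## 2 Preliminaries

We first fix the model, the assumptions and the update. Norms are Euclidean for vectors and spectral for matrices unless marked otherwise.

### 2.1 Equilibrium Models

The state $z=(z_1,\dots,z_n)$ consists of $n$ blocks, which may be neurons or players. Block $i$ lies in a compact convex subset $Z_i$ of a Euclidean space, with diameter at most $D$. We write $Z=Z_1\times\dots\times Z_n$.

Each block has an activation $\sigma_i=\nabla\Psi_i$ with values in $Z_i$, where $\Psi_i$ is convex and $\sigma_i$ is 1-Lipschitz. Examples are bounded nondecreasing 1-Lipschitz scalar functions, projections, and proximal maps. Such maps are firmly nonexpansive: setting $\nu_i(u)=u-\sigma_i(u)$,
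$$\langle \nu_i(u)-\nu_i(u'),\,\sigma_i(u)-\sigma_i(u')\rangle\ge0. \tag{1}$$
In particular, $\nu_i$ is 1-Lipschitz.

On input $x$, the preactivation of block $i$ is
$$f_{\theta,i}(z,x)=a_i(z,x)+\Phi_i(z,x)\theta_i .$$
The maps $a_i$ and $\Phi_i$ are known and may be nonlinear, and $\|\Phi_i(z,x)\|\le B$. The parameter $\theta_i$ lies in a closed convex set $\Theta_i\subset\mathbb R^p$ of diameter at most $R$. An equilibrium is a solution of $z=\sigma(f_\theta(z,x))$.

### 2.2 Observation Model

**Assumption 1.** *The examples $(x,y)$ are i.i.d., and $y_i$ is within distance $D$ of every point of $Z_i$. There is a parameter $\theta^*\in\prod_i\Theta_i$ such that $z^*(x)=E[y\mid x]$ is an equilibrium for $\theta^*$. Each block $y_i$ is revealed with probability $\rho>0$. The set of revealed blocks is independent of the example and of the past.*

The noise may depend on $x$ and be correlated across blocks. Revealing one uniformly random block corresponds to $\rho=1/n$. Blocks that are never revealed cannot be allowed in general, since networks with hidden neurons are hard to learn (Daniely and Vardi, 2021).

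We write $u_i^*=f_{\theta^*,i}(z^*(x),x)$, so that $z_i^*=\sigma_i(u_i^*)$.

### 2.3 The Effective Horizon

We measure error by $\sum_i c_i\|z_i-z_i^*\|^2$, where $c$ is a probability vector. Our stability assumption concerns only the true model.

**Assumption 2.** *There are weights $\pi_i\ge c_i$ with $\sum_i\pi_i\le H$ such that, for all $x$ and all $z\in Z$,*
$$\sum_i\pi_i\|f_{\theta^*,i}(z,x)-u_i^*\|^2\le\sum_i(\pi_i-c_i)\|z_i-z_i^*(x)\|^2 .$$

If $f_{\theta^*}(\cdot,x)$ is a $\gamma$-contraction in the $c$-weighted norm, the assumption holds with
$$\pi=\frac{c}{1-\gamma^2},\qquad H=\frac1{1-\gamma^2}. \tag{2}$$
Section 4.2 gives other examples. The algorithm does not use $c$, $\pi$ or $H$.

### 2.4 Noise Near Saturation

For our faster rate, we need the noise to be small where the activation is flat.

**Assumption 3.** *For every $x$, $i$ and $u=f_{\theta,i}(z,x)$, the vector $\zeta=\nu_i(u)-\nu_i(u_i^*)$ satisfies*
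$$E\big[\langle\zeta,\sigma_i(u)-y_i\rangle^2\mid x\big]\le\kappa\,\langle\zeta,\sigma_i(u)-z_i^*\rangle .$$

For the usual activations, this only requires the labels to be possible states. Let $M$ be an upper bound on all the distances $\|f_{\theta,i}(z,x)-u_i^*\|$.

**Proposition 1.** *Suppose that Assumption 1 holds and $y_i\in Z_i$.*

*(a) If $\sigma_i(u)=\arg\min_{z\in Z_i}\{\frac12\|z-u\|^2+\chi(z)\}$, where $\chi$ is convex with $b$-Lipschitz gradient on the whole space, then Assumption 3 holds with $\kappa=2MD+bD^2$.*

*(b) If $\sigma_i=\tanh$ and $Z_i=[-1,1]$, then it holds with $\kappa=1+4M$.*

Part (a) covers every projection, including the ReLU clipped to $[0,1]$. It also covers the clipped leaky ReLU
$$\sigma^{\alpha}(u)=\mathrm{Proj}_{[-1,1]}\max\{u,\alpha u\}$$
for $0<\alpha<1$, by taking $\chi(z)=\frac12(1/\alpha-1)\min\{z,0\}^2$.

### 2.5 The One-Step Gradient

Given $\theta$ and $x$, a *forward pass* chooses a state $z\in Z$, possibly at random but without looking at $y$. It then computes the prediction $z^+=\sigma(f_\theta(z,x))$. The one-step gradient is
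$$g_i=\Phi_i(z,x)^T(z_i^+-y_i). \tag{3}$$
This is the gradient in $\theta_i$ of the matching loss $\Psi_i(u)-\langle y_i,u\rangle$ at $u=f_{\theta,i}(z,x)$, with $z$ held fixed. For tanh units, the matching loss is the cross-entropy up to an additive constant. We write $\bar g_i$ for the mean of $g_i$ given $(\theta,x,z)$.

The error of a parameter is
$$\mathcal L(\theta)=E\sum_ic_i\|z_i^+-z_i^*(x)\|^2,$$
where the expectation is over $x$ and the forward pass. By convexity, averaging $z^+$ over the forward pass gives a deterministic predictor with no larger error.

## 3 Our main result: the progress made by a one-step gradient

The update (3) ignores the dependence of $z$ on $\theta$, so it can be far from the gradient of the loss. We show that it nevertheless makes progress toward $\theta^*$, provided the states before and after the last iteration have nearly the same distribution.

### 3.1 Balanced forward passes

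**Definition 1.** *A forward pass is $\delta$-balanced if, for all $\theta$, $x$, $i$ and $a\in Z_i$,*
$$E\|z_i-a\|^2\le E\|z_i^+-a\|^2+\delta .$$

**Proposition 2.** *The following forward passes are $\delta$-balanced.*

*(a) Choose any $z$ such that $\|z_i^+-z_i\|\le\delta/(2D)$ for all $i$.*

*(b) Fix $z^0\in Z$ and an integer $K\ge D^2/\delta$. Iterate $z^k=\sigma(f_\theta(z^{k-1},x))$, and set $z=z^{k-1}$ for a uniformly random $k\in\{1,\dots,K\}$.*

*Proof.* Part (a) holds because $\|\cdot-a\|^2$ is $2D$-Lipschitz on $Z_i$. In part (b), the sum over $k$ telescopes:
$$E\|z_i-a\|^2-E\|z_i^+-a\|^2=\frac{\|z_i^0-a\|^2-\|z_i^K-a\|^2}{K}\le\frac{D^2}{K}.\qquad\square$$

Rule (a) gives Jacobian-free backpropagation (Fung et al., 2022). Rule (b) is the training scheme that Jumper et al. (2021) call recycling. It can be carried out even when finding a fixed point is intractable. Zhang et al. (2024) use the same telescoping to avoid fixed-point computations in regret minimization.

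### 3.2 Our contribution

For a forward pass with $u_i=f_{\theta,i}(z,x)$, define
$$e_i=z_i^+-z_i^*,\qquad w_i=f_{\theta^*,i}(z,x)-u_i^*,\qquad \zeta_i=\nu_i(u_i)-\nu_i(u_i^*).$$
Thus $e_i$ is the error leaving block $i$, while $w_i$ is the error that would enter it through the true weights.

**Theorem 1.** *Under Assumption 1, every block satisfies*
$$2\langle\bar g_i,\theta_i-\theta_i^*\rangle=\|e_i\|^2-\|w_i\|^2+\mathcal E_i,\qquad \mathcal E_i:=\|e_i-w_i\|^2+2\langle\zeta_i,e_i\rangle\ge0. \tag{4}$$
*If Assumption 3 also holds, then*
$$E\big[\langle g_i,\theta_i-\theta_i^*\rangle^2\mid\theta,x,z\big]\le(\kappa+2D^2)\,\mathcal E_i. \tag{5}$$

**Theorem 2.** *Under Assumptions 1 and 2, a $\delta$-balanced forward pass satisfies, for every $\theta$,*
$$\mathcal L(\theta)\le\sum_i\pi_i\,E\big[\|e_i\|^2-\|w_i\|^2\big]+H\delta .$$

The proofs are in Appendix A. An individual block may move away from its true parameter. The theorems show, however, that the mean update is a descent direction for $\sum_i\pi_i\|\theta_i-\theta_i^*\|^2$ whenever $\mathcal L(\theta)>H\delta$. The weights $\pi$ appear only in the analysis, because each block updates its own parameters.

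The term $\mathcal E_i$ plays the role of a Dirichlet form. To see this, take the identity activation, $z^+=z$, and true feedback matrix $\gamma P$, where $P$ is stochastic and $\pi$ is invariant for $P$. The $\pi$-weighted sum of (4) is then twice $(1-\gamma)\|e\|_\pi^2+\gamma\|e\|_{\rm Dir}^2$. This is the gradient splitting identity for temporal difference learning of Liu and Olshevsky (2021), which extends the reversible case of Ollivier (2018). The technique of keeping the Dirichlet term to improve the dependence on $\gamma$ is also theirs. In our setting, (5) shows that this term pays for all of the noise in the update.

Three other ideas in the argument have precedents. For linear systems, recursions that regress on the model's own outputs converge under a positive-real condition (Landau, 1976; Ljung, 1977). Combining inequalities for subsystems with diagonal weights is classical in stability theory (Moylan and Hill, 1978). Ross et al. (2011) train iterative predictors on their own intermediate states by no-regret learning.

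## 4 Consequences

Theorems 1 and 2 reduce learning to a separate online linear problem for each block. We solve these problems by projected gradient descent or by the online Newton step of Hazan et al. (2007).

> **Algorithm 1: One-step gradient learning**
>
> 1. Choose any $\theta_{1,i}\in\Theta_i$ and set $A_{0,i}=(\eta/R)^2I$.
> 2. For $t=1,\dots,T$, run a $\delta$-balanced forward pass on $(\theta_t,x_t)$. Compute $g_{t,i}$ by (3) for the revealed blocks, and set $g_{t,i}=0$ for the others. Update every block by one of the following rules.
>    - *Gradient version:* $\theta_{t+1,i}$ is the Euclidean projection of $\theta_{t,i}-\eta g_{t,i}$ onto $\Theta_i$.
>    - *Newton version:* set $A_{t,i}=A_{t-1,i}+g_{t,i}g_{t,i}^T$. Then $\theta_{t+1,i}$ is the projection of $\theta_{t,i}-\eta A_{t,i}^{-1}g_{t,i}$ onto $\Theta_i$ in the norm defined by $A_{t,i}$.
> 3. Output $\hat\theta=\theta_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

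With rule (b) and $\delta=1/T$, each example costs $\lceil D^2T\rceil$ iterations of the model and one convex projection per block. The running time is therefore polynomial whenever these operations are efficient.

### 4.1 Error bounds

**Corollary 1.** *Under Assumptions 1 and 2, the gradient version with $\eta=R/(BD\sqrt{\rho T})$ satisfies*
$$E\,\mathcal L(\hat\theta)\le H\left(\frac{2RBD}{\sqrt{\rho T}}+\delta\right).$$

**Corollary 2.** *Under Assumptions 1–3, the Newton version with $\eta=\kappa+2D^2$ satisfies*
$$E\,\mathcal L(\hat\theta)\le H\left(\frac{\eta\,\big[1+p\log\big(1+T(RBD/\eta)^2\big)\big]}{\rho T}+\delta\right).$$

Both are proved in Appendix B. Corollary 1 has no explicit dependence on $n$ or $p$. Without feedback we have $H=1$, and it recovers the $1/\sqrt T$ rate for generalized linear models (Kakade et al., 2011). To reach error $\epsilon$, it requires $T$ of order $H^2/\epsilon^2$. Corollary 2 reduces this to $H/\epsilon$, up to logarithms and a factor depending on the size of the model.

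### 4.2 Networks, games and inverse optimization

We first specialize to networks $z=\sigma(Wz+Ux)$ with $x\in[-1,1]^d$ and $y\in[-1,1]^n$. The activation is nondecreasing and 1-Lipschitz, with values in $[-1,1]$. Each $\Theta_i$ is the ball of radius $r$ for row $i$ of $[W,U]$, and $p=n+d$.

**Corollary 3.** *Assumption 2 holds in each of the following cases.*

- *$\|W^*\|\le\gamma<1$ and $c$ is uniform, with $H=1/(1-\gamma^2)$.*
- *The rows of $W^*$ have $\ell_1$ norm at most $\gamma<1$ and $c$ is arbitrary, with $H=1/(1-\gamma)$.*
- *The true network is feedforward, the rows of $W^*$ have $\ell_1$ norm at most $1$, and $c$ is arbitrary, with $H$ equal to the number of layers.*

*In these cases, under Assumption 1 and with $\delta=1/T$, the gradient version has expected error at most $H(8r\sqrt{p/(\rho T)}+1/T)$. Suppose further that $\sigma$ is tanh, the clipped ReLU, or $\sigma^\alpha$ for a fixed $\alpha\in(0,1)$, and that the labels lie in the closure of its range. Then the Newton version has expected error*
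$$O\!\left(\frac{H(1+r)\,p^{3/2}\log(1+T)}{\rho T}\right).$$

In the feedforward case, the error grows only linearly with depth, and the learner need not know the order of the neurons.

We next consider equilibria defined by
$$0\in F_{\theta,i}(z,x)+\partial\psi_i(z_i),\qquad F_{\theta,i}=F_{0,i}+\Phi_i\theta_i, \tag{6}$$
where $\psi_i$ is a known closed proper convex function with domain in $Z_i$, and $\|\Phi_i\|\le B$. Suppose that $\psi_i$ is the indicator of $Z_i$ and $F_{\theta,i}$ is the gradient of player $i$'s convex cost in that player's own action. Then (6) describes a Nash equilibrium.

**Corollary 4.** *Suppose that Assumption 1 holds with $z^*(x)$ solving (6) at $\theta^*$. Suppose that $F_{\theta^*}(\cdot,x)$ is $m$-strongly monotone and $L$-Lipschitz in the $c$-weighted inner product. Run Algorithm 1 with $\sigma_i=\mathrm{prox}_{h\psi_i}$, $f_\theta=z-hF_\theta$, feature bound $hB$, and $h=m/L^2$. Then Assumption 2 holds with $H=L^2/m^2$, and the gradient version satisfies*
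$$E\,\mathcal L(\hat\theta)\le\frac{2RBD}{m\sqrt{\rho T}}+H\delta .$$
*If $\psi_i$ is the indicator of $Z_i$ and $y_i\in Z_i$, then Corollary 2 applies with $\kappa=2MD$.*

*If $n=1$ and $F_{\theta^*}(\cdot,x)$ is the gradient of an $m$-strongly convex, $L$-smooth function, the same conclusions hold with $h=1/L$, $H=L/m$ and $M=D+BR/L$.*

The weights $c$ are those in the diagonal concavity condition of Rosen (1965), and they may be unknown. Taking $F=(I-W)z-Ux$ covers the monotone networks of Winston and Kolter (2020) and their diagonally weighted extension (Revay et al., 2020), provided their states are bounded.

If every $F_\theta$ satisfies the hypotheses placed on $F_{\theta^*}$, then every model in the class is a contraction. Rule (a) can then be implemented by iteration to any accuracy, and the guarantee applies to the equilibrium of the learned model itself. For example, we can learn both $Q$ and $U$ in
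$$\min_{z\in Z}\ \tfrac12z^TQz-z^TUx,\qquad mI\preceq Q\preceq LI,$$
well enough to predict the minimizer, from one noisy decision per input and in polynomial time. This is compatible with the NP-hardness result of Aswani et al. (2018), which concerns exact fitting of arbitrary data.

### 4.3 The dependence on the horizon is optimal

It remains to ask whether the factor $H$ is necessary. The answer depends on the computation available to the learner.

Fix a rational $\alpha\in[0,1)$. Let $\mathcal N(n,d,H)$ be the class of networks $z=\sigma^\alpha(Wz+Ux)$ in which $W$ is symmetric, $\|W\|^2\le1-1/H$, and the rows of $U$ have norm at most one. Inputs lie in $[-1,1]^d$, labels lie in $\{-1,1\}^n$, all neurons are revealed, and $c$ is uniform. An algorithm *learns* this class if, under Assumption 1, its predictor always has expected error at most $1/100$. The predictor need not be a network.

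**Theorem 3.** *(a) With unlimited computation, $\mathcal N(n,d,H)$ can be learned from $O(np\log(npH))$ examples, where $p=n+d$.*

*(b) Suppose that, for some constant $a<1$, the class can be learned from $\mathrm{poly}(n,d)\,H^a$ examples, with training and prediction time $\mathrm{poly}(n,d,H)$. Then DNF formulas are PAC learnable in polynomial time.*

The proof is in Appendix D. DNF formulas are not learnable in polynomial time under the random $K$-SAT assumption of Daniely and Shalev-Shwartz (2016). The same holds if there are local pseudorandom generators with arbitrary polynomial stretch (Daniely and Vardi, 2021).

For $\alpha>0$, Corollary 3 learns this class in polynomial time from $O(Hp^{3/2}\log(Hp))$ examples. *Under either hardness assumption, the optimal exponent of $H$ for efficient learning is therefore exactly one.*

The conclusion extends to inverse optimization. Since $W$ is symmetric, each of these networks minimizes
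$$\tfrac12z^T(I-W)z-z^TUx+\tfrac12(1/\alpha-1)\sum_i\min\{z_i,0\}^2$$
over $[-1,1]^n$. This objective has condition number $O(H)$, so the exponent of $L/m$ in the Newton bound for convex programs is also optimal.

## 5 Conclusion

We have shown that stable equilibrium models are learnable in polynomial time from noisy data, by an update that never differentiates through the equilibrium. Each block passes on no more squared error than it receives, up to its own regret, and stability turns these local inequalities into a global bound. For contractive networks and convex programs, the resulting dependence on the horizon is optimal among efficient algorithms if DNF formulas are hard to learn.

Our results assume a well-specified conditional mean and use the matching loss. Two quantitative questions also remain. For ReLU networks whose labels can be negative, the optimal exponent of $H$ lies between one and two. The same gap remains for the exponent of $L/m$ when the monotone operator is not a gradient.

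## A Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We have
$$\Phi_i(z,x)(\theta_i-\theta_i^*)=u_i-f_{\theta^*,i}(z,x)=(u_i-u_i^*)-w_i=\zeta_i+e_i-w_i .$$
The first equality holds because the preactivation is affine in the parameter, the second is the definition of $w_i$, and the third uses $u=\nu_i(u)+\sigma_i(u)$. Consequently,
$$\langle g_i,\theta_i-\theta_i^*\rangle=\langle\zeta_i,z_i^+-y_i\rangle+\langle e_i-w_i,z_i^+-y_i\rangle. \tag{7}$$

Given $(\theta,x,z)$, the mean of $z_i^+-y_i$ is $e_i$. Taking expectations in (7) and using
$$2\langle e_i-w_i,e_i\rangle=\|e_i\|^2-\|w_i\|^2+\|e_i-w_i\|^2$$
gives the identity in (4). Inequality (1) gives $\langle\zeta_i,e_i\rangle\ge0$, so $\mathcal E_i\ge0$.

For (5), square (7) and use $(s+t)^2\le2s^2+2t^2$. By Assumption 3 and $\|z_i^+-y_i\|\le D$, the conditional expectation of the square is at most
$$2\kappa\langle\zeta_i,e_i\rangle+2D^2\|e_i-w_i\|^2\le(\kappa+2D^2)\mathcal E_i.\qquad\square$$

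*Proof of Theorem 2.* We have
$$\sum_i\pi_iE\|w_i\|^2\le\sum_i(\pi_i-c_i)E\|z_i-z_i^*\|^2\le\sum_i(\pi_i-c_i)\big(E\|e_i\|^2+\delta\big)\le\sum_i\pi_iE\|e_i\|^2-\mathcal L(\theta)+H\delta .$$
The first inequality is Assumption 2. The second applies Definition 1 conditionally on $x$, with $a=z_i^*(x)$, and uses $\pi_i\ge c_i$. The third uses the definition of $\mathcal L$ and $\sum_i\pi_i\le H$. Rearranging proves the theorem. $\square$

## B Proofs of Proposition 1 and Corollaries 1 and 2

*Proof of Proposition 1.* Fix $x$, drop the index $i$, and write $z^+=\sigma(u)$ and $e=z^+-z^*$. Since $\nu$ is 1-Lipschitz, $\|\zeta\|\le\|u-u^*\|\le M$.

(a) The optimality conditions for $\sigma$ give
$$\zeta=(\xi-\xi^*)+\omega,\qquad \omega=\nabla\chi(z^+)-\nabla\chi(z^*),$$
where $\xi$ and $\xi^*$ lie in the normal cones of $Z$ at $z^+$ and $z^*$. The random variable $\langle\xi^*,y-z^*\rangle$ is nonpositive and has mean zero, so it vanishes almost surely. Hence, almost surely,
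$$X_1:=\langle\xi-\xi^*,z^+-y\rangle=\langle\xi,z^+-y\rangle+\langle\xi^*,z^*-z^+\rangle\ge0.$$

Let $X_2=\langle\omega,z^+-y\rangle$. Cocoercivity of $\nabla\chi$ gives $X_2^2\le D^2\|\omega\|^2\le bD^2\langle\omega,e\rangle$. The sum $X=X_1+X_2=\langle\zeta,z^+-y\rangle$ satisfies $|X|\le MD$, so
$$X^2=XX_1+XX_2\le MD\,X_1+\tfrac12X^2+\tfrac12X_2^2 .$$
It follows that $E X^2\le2MD\langle\xi-\xi^*,e\rangle+bD^2\langle\omega,e\rangle$. Both inner products are nonnegative and their sum is $\langle\zeta,e\rangle$, which proves (a).

(b) Let $s=|u-u^*|$. Using $\cosh u\le \exp(s)\cosh u^*$ and $1-\exp(-2s)\ge2s/(1+2s)$,
$$|e|=\frac{\sinh s}{\cosh u\cosh u^*}\ge\big(1-(z^*)^2\big)\frac{1-\exp(-2s)}2\ge\big(1-(z^*)^2\big)\frac{s}{1+2M}.$$
Since $|y|\le1$, we also have $E(z^+-y)^2\le e^2+1-(z^*)^2$. Combining these bounds with $|\zeta|\le s\le M$ and $|e|\le2$,
$$\zeta^2E(z^+-y)^2\le|\zeta|\big(Me^2+(1+2M)|e|\big)\le(1+4M)|\zeta||e|.$$
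By (1), $|\zeta||e|=\zeta e$. $\square$

For the corollaries, we use the following consequence of Theorem 2. Suppose that, for some $\epsilon\ge0$, every block satisfies
$$\frac1T\sum_{t=1}^TE\big[\|e_{t,i}\|^2-\|w_{t,i}\|^2\big]\le\epsilon. \tag{8}$$
Since $\theta_t$ is independent of the $t$-th example, we may apply Theorem 2 to each $\theta_t$ and average. This gives $E\,\mathcal L(\hat\theta)\le H(\epsilon+\delta)$.

We now fix a block, drop its index, and write $\Delta_t=\theta_t-\theta^*$. Note that $\|\Delta_1\|\le R$ and $\|g_t\|\le BD$.

*Proof of Corollary 1.* Nonexpansiveness of the projection gives
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\eta\langle g_t,\Delta_t\rangle+\eta^2\|g_t\|^2 .$$
The block is revealed with probability $\rho$, independently of the example and the past. Thus $E\|g_t\|^2\le\rho B^2D^2$, and (4) gives
$$2E\langle g_t,\Delta_t\rangle\ge\rho E\big[\|e_t\|^2-\|w_t\|^2\big].$$
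Summing over $t$,
$$\rho\sum_tE\big[\|e_t\|^2-\|w_t\|^2\big]\le\frac{R^2}{\eta}+\eta\rho TB^2D^2=2RBD\sqrt{\rho T}.$$
This is (8) with the required value of $\epsilon$. $\square$

*Proof of Corollary 2.* The projection is nonexpansive in the norm defined by $A_t=A_{t-1}+g_tg_t^T$. Therefore
$$\Delta_{t+1}^TA_t\Delta_{t+1}\le\Delta_t^TA_{t-1}\Delta_t+\langle g_t,\Delta_t\rangle^2-2\eta\langle g_t,\Delta_t\rangle+\eta^2g_t^TA_t^{-1}g_t .$$
By the matrix determinant lemma,
$$g_t^TA_t^{-1}g_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Summing over $t$, and using $\Delta_1^TA_0\Delta_1\le\eta^2$ and $A_T\preceq A_0+TB^2D^2I$, we obtain
$$\sum_t\Big(2\eta\langle g_t,\Delta_t\rangle-\langle g_t,\Delta_t\rangle^2\Big)\le\eta^2\Big[1+p\log\big(1+T(RBD/\eta)^2\big)\Big].$$
By (4), (5) and the choice $\eta=\kappa+2D^2$, the expectation of the $t$-th summand is at least
$$\rho\,E\big[\eta(\|e_t\|^2-\|w_t\|^2+\mathcal E_t)-\eta\,\mathcal E_t\big]=\rho\eta\,E\big[\|e_t\|^2-\|w_t\|^2\big].$$
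Dividing by $\rho\eta T$ gives (8). $\square$

## C Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* The first case follows from (2). In the other two, set $P_{ij}=|W^*_{ij}|$. The row sums of $P$ are at most one, so Cauchy–Schwarz gives
$$w_i^2\le\sum_jP_{ij}(z_j-z_j^*)^2 .$$
Let $\pi^T=\sum_{k\ge0}c^TP^k$. Then $\pi\ge c$ and $\pi^TP=\pi^T-c^T$, which gives the inequality in Assumption 2. In the second case, $\sum_i\pi_i\le\sum_k\gamma^k=1/(1-\gamma)$. In the third, $P^\ell=0$ for a network with $\ell$ layers, so $\sum_i\pi_i\le\ell$.

The error bounds follow from Corollaries 1 and 2 and Proposition 1, with $\Phi_i=(z^T,x^T)$, $B=\sqrt p$, $R=2r$, $D=2$ and $M=2r\sqrt p$. For the Newton version, these values give $RBD\le\eta=O(1+r\sqrt p)$. $\square$

*Proof of Corollary 4.* The inclusion (6) is equivalent to $z_i=\mathrm{prox}_{h\psi_i}(z_i-hF_{\theta,i}(z,x))$. In the $c$-weighted norm,
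$$\|f_{\theta^*}(z,x)-f_{\theta^*}(z',x)\|_c^2\le(1-2hm+h^2L^2)\|z-z'\|_c^2=(1-m^2/L^2)\|z-z'\|_c^2 .$$
Thus (2) gives $H=L^2/m^2$.

In the gradient case, a gradient step of size $1/L$ is a $(1-m/L)$-contraction, so we may take $H=L/m$. In that case we also have $\|f_\theta(z,x)-u^*\|\le hBR+D$.

In both cases $Hh=1/m$, so Corollary 1 with feature bound $hB$ gives the stated estimate. The value of $\kappa$ comes from Proposition 1(a) with $\chi=0$. $\square$

## D Proof of Theorem 3

**The upper bound.** Write $\gamma=\sqrt{1-1/H}$, so that $1/(1-\gamma)\le2H$. Subtracting the fixed-point equations of two networks in the class shows that their equilibria satisfy
$$\|z-z'\|\le2H\sqrt p\,\big\|[W,U]-[W',U']\big\|_F .$$
The class lies in a Frobenius ball of radius $\sqrt{2n}$. It therefore has a net $\mathcal C$ of radius $1/(2H\sqrt{pT})$ with $\log|\mathcal C|=O(np\log(npHT))$. Some member of this net has error at most $1/T$.

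The loss $\|z-y\|^2/n$ is $\frac18$-exp-concave on $[-1,1]^n$. Exponential weights over $\mathcal C$ thus has regret at most $8\log|\mathcal C|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Since $z^*$ is the conditional mean, the average of the $T$ predictors has expected error at most $(1+8\log|\mathcal C|)/T$. This proves (a).

For (b), we build a network that evaluates a formula using signals too weak to detect, and then amplifies the answer through slow feedback.

**Encoding a formula.** Consider a DNF formula with $q\ge1$ terms on $x\in\{0,1\}^d$, where one coordinate of $x$ is the constant $1$. Let $t_j(x)$ be one minus the number of literals of term $j$ that $x$ violates. Then $t_j$ is linear, its coefficient vector has norm at most $2d$, and $|t_j|\le d$. The number of satisfied terms is $S(x)=\sum_j\max\{t_j(x),0\}$, and the negation of the formula is
$$G(x)=\max\{1-S(x),0\}.$$

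Write $\sigma=\sigma^\alpha$ and $v=(1,\alpha)^T/(1-\alpha^2)$. Checking the two signs of $u$ shows that
$$v^T(\sigma(u),\sigma(-u))^T=\max\{u,0\}\qquad\text{for }|u|\le1. \tag{9}$$
Set
$$\lambda=\frac2{1-\alpha^2},\qquad N=2q+2,\qquad \beta=\frac1{4N\lambda^2},\qquad s=H^{-1/2},\qquad\varepsilon=\frac{4s}{\beta^2},$$
and note that $1\le\|v\|\le\lambda$. We will take $H$ to be a perfect square, polynomial in $q$ and $d$, and large enough that $2d\varepsilon\le1$ and $3s^2\le1-\alpha$.

**The network.** There are $n=2N$ neurons, in three groups $z_1\in\mathbb R^{2q}$, $z_2\in\mathbb R^2$ and $z_3\in\mathbb R^N$. Let
$$\mathbf t=(t_1,-t_1,\dots,t_q,-t_q)^T,\qquad C=\begin{pmatrix}-1\\1\end{pmatrix}(v^T,\dots,v^T),\qquad J=\mathbf 1_Nv^T .$$
Both $C$ and $J$ have norm at most $\sqrt N\lambda$, so $\beta\|C\|$ and $\beta\|J\|$ are at most $1/4$. The network is
$$\begin{aligned}
z_1&=\sigma\big(\varepsilon\,\mathbf t(x)+\beta C^Tz_2\big),\\
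z_2&=\sigma\big(\beta\varepsilon(1,-1)^T+\beta Cz_1+\beta sJ^Tz_3\big),\\
z_3&=\sigma\big((1-s^2)z_3+\beta sJz_2-2s^2\mathbf 1_N\big).
\end{aligned}$$
Its feedback matrix $W$ is symmetric, and the rows of $U$ have norm at most one. For any vector $z$,
$$|z^TWz|\le\tfrac14\big(\|z_1\|^2+\|z_2\|^2\big)+\tfrac14\big(\|z_2\|^2+s^2\|z_3\|^2\big)+(1-s^2)\|z_3\|^2\le\big(1-\tfrac34s^2\big)\|z\|^2,$$
where we used $s^2\le1/3$. Hence $\|W\|^2\le1-s^2$, and the network belongs to $\mathcal N(n,d,H)$.

**Locating the equilibrium.** From now on, $z=(z_1,z_2,z_3)$ denotes the equilibrium. We compare its first two groups with the values obtained by ignoring feedback,
$$\bar z_1=\sigma(\varepsilon\mathbf t),\qquad \bar z_2=\sigma\big(\beta\varepsilon(1,-1)^T+\beta C\bar z_1\big)=\sigma\big(\beta\varepsilon(1-S)(1,-1)^T\big).$$
The last equality follows from (9). We have $\|\bar z_2\|\le\beta\varepsilon N$, and a second use of (9) gives $v^T\bar z_2=\beta\varepsilon G$.

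Since $\sigma$ is 1-Lipschitz, $\|z_1-\bar z_1\|\le\beta\|C\|\|z_2\|$. Together with $\|z_3\|\le\sqrt N$, this gives
$$\|z_2-\bar z_2\|\le\beta^2N\lambda^2\|z_2\|+\beta sN\lambda .$$
We substitute $\|z_2\|\le\beta\varepsilon N+\|z_2-\bar z_2\|$, and use $\beta^2N\lambda^2\le1/2$ and $s=\beta^2\varepsilon/4$. The result is
$$\|z_2-\bar z_2\|\le2\beta^3\varepsilon\Big(N^2\lambda^2+\frac{N\lambda}4\Big)\le4\beta^3\varepsilon N^2\lambda^2=\frac{\beta\varepsilon}{4\lambda^2}.$$
It follows that
$$|v^Tz_2-\beta\varepsilon G|\le\frac{\beta\varepsilon}4,\qquad\|z_2\|\le\varepsilon,\qquad\|z_1\|\le(\sqrt Nd+1)\varepsilon .$$

Because $\beta^2\varepsilon s=4s^2$, each coordinate of $z_3$ is the unique solution $o$ of
$$o=\sigma\big((1-s^2)o+s^2\mu\big),\qquad\text{where }|\mu-(4G-2)|\le1 .$$
If $G=1$, then $\mu\ge1$ and $o=1$. If $G=0$, then $\mu\in[-3,-1]$ and
$$o=\frac{\alpha s^2\mu}{1-\alpha(1-s^2)},\qquad |o|\le\frac{3s^2}{1-\alpha}.$$
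Let $z^\circ=(0,0,G\mathbf 1_N)$. We have shown that there is a polynomial $Q_1$, depending only on $\alpha$, such that
$$\|z-z^\circ\|^2\le Q_1(q,d)/H\qquad\text{for every }x. \tag{10}$$
Moreover, $z$ and $z^\circ$ agree on every coordinate where $z^\circ$ is nonzero.

**Simulating the labels.** Let the true labels be conditionally independent signs with mean vector $z$. From an example $(x,G(x))$, we can generate independent signs with mean vector $z^\circ$ without knowing the formula.

The Kullback–Leibler divergence of a sign with mean $o$ from a uniform sign is at most their $\chi^2$ divergence, which equals $o^2$. By (10), the divergence between $T$ true examples and $T$ simulated examples is at most $TQ_1/H$. The assumed learner uses $T\le\mathrm{poly}(n,d)H^a$ examples with $a<1$. We can therefore choose $H=\mathrm{poly}(q,d)$ so that this divergence is at most $2\cdot10^{-4}$. By Pinsker's inequality, the two samples are then within $1/100$ in total variation.

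**Learning the formula.** Run the learner, average its predictions for the $N$ neurons of the third group, and threshold the average at $1/2$. Whenever the result differs from $G(x)$, the mean squared error on the third group is at least $1/4$, because those neurons equal $1$ when $G=1$ and are nonpositive when $G=0$. The mean squared error over all $2N$ neurons is then at least $1/8$.

With true examples, the expected classification error is thus at most $8/100$. With simulated examples, it is at most $9/100$. By Markov's inequality, the error is at most $1/4$ with probability at least $0.64$.

This procedure takes time $\mathrm{poly}(q,d)$ and works for every distribution of $x$. Negating its output gives a polynomial-time weak learner for DNF formulas. Distribution-free weak learnability implies PAC learnability (Schapire, 1990), which proves (b). $\square$
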